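# A Conditioning Threshold for Black-Box Stochastic Root Finding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study stochastic root finding in $d$ dimensions when the function is known only to change every Euclidean distance by a factor between $1-\varepsilon$ and $1+\varepsilon$, and the root lies in the unit ball. The cost of the problem changes abruptly when $\varepsilon$ is of order $1/\ln d$.

Suppose that $\varepsilon\le 10^{-5}/\ln d$ and that the simulation is unbiased with a known variance bound $\sigma^2$. Then $O(d\ln(1/\eta)+\sigma^2/(\alpha\eta^2))$ observations locate the root to within $\eta$ with probability $1-\alpha$. Neither monotonicity nor differentiability is needed.

Suppose instead that $\varepsilon\ge C_0/\ln d$, where $C_0$ is an absolute constant and $d$ is sufficiently large. Then every randomized algorithm needs more than $2^{d^{1/8}}$ evaluations, in the worst case, to improve the initial error bound by one percent. This holds even for continuously differentiable functions whose values and Jacobians are returned exactly.

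The threshold is thus determined up to a constant factor. We do not claim that the exponent $1/8$ is optimal.

## 1 INTRODUCTION

A stochastic root-finding problem (SRFP) asks for the solution $x^*$ of $g(x^*)=\gamma$, where $g:\mathbb R^d\to\mathbb R^d$ is observed only through simulation. Chen and Schmeiser (2001) introduced retrospective approximation (RA) as a black-box method for SRFPs. They proved convergence for $d=1$ and posed the multidimensional case as their first open problem.

We ask how well conditioned a system must be for a black-box method to solve it at a cost polynomial in $d$. For $0\le\varepsilon<1$, let $\mathcal G(\varepsilon)$ be the class of functions satisfying

$$(1-\varepsilon)|x-x'|\le |g(x)-g(x')|\le(1+\varepsilon)|x-x'|\qquad\text{for all }x,x'\in\mathbb R^d. \tag{1}$$

The image of such a function is closed, and it is open by invariance of domain. Every target therefore has exactly one root.

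**Well-Conditioned SRFP:**

**Given:**

(a) a target $\gamma$ and the promise that $g\in\mathcal G(\varepsilon)$ and $|x^*|\le1$,

(b) a procedure that returns, for any $x$ and random numbers $\omega$, an observation $y(x;\omega)$ with $\mathrm E\,y(x;\omega)=g(x)$ and $\mathrm E|y(x;\omega)-g(x)|^2\le\sigma^2$.

**Find:** a point within a specified distance $\eta$ of $x^*$.

As an example, identify $\mathbb R^2$ with the complex plane and let $g(z)=z\exp(\mathrm i\varepsilon\ln|z|)$ and $\gamma=0$. This function belongs to $\mathcal G(\varepsilon)$. It is not differentiable at its root, and no fixed rotation makes it monotone. The residual gives the distance to the root, but the direction must be learned again as the scale changes.

Our two theorems show that the problem has a threshold. For exact observations and $\eta=1/2$, they give the following bounds.

| Conditioning | Worst-case number of evaluations |
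|---|---|
| $\varepsilon\le10^{-5}/\ln d$, with $d\ge2$ | at most $100d+1$ |
| $\varepsilon\ge C_0/\ln d$, with $d$ large | more than $2^{d^{1/8}}$ |

Below the threshold, noise adds a cost that does not depend on $d$. Above it, no method is polynomial, although the condition number may tend to one.

Pasupathy and Schmeiser (2009) extend RA to several dimensions, and Pasupathy (2010) studies its parameters given the convergence rate of a sample-path solver. Nearly optimal costs are known for Lipschitz monotone functions (Chen and Luo 2024, Yoon and Loizou 2026).

Hirsch et al. (1989) and Chen and Teng (2007) prove exponential lower bounds for Brouwer fixed points, where no lower bound as in (1) is imposed. Su et al. (2026) prove a curse of dimensionality for nondegenerate gradient equations. Their theorem concerns deterministic methods, condition numbers of at least six, and a domain promised to contain the solution. The Gauss–Newton lower bounds of Yudin and Gasnikov (2026) apply when the number of steps is at most the dimension. None of these lower bounds covers (1) with small $\varepsilon$.

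The scale $1/\ln d$ is known in geometry. Kalton (2003) shows that a function satisfying (1) is within $O(\varepsilon\ln d)$ of an affine isometry on the unit ball. Examples of Matoušková (2002) show that the logarithm is needed. We prove that efficient root finding fails at the same scale as affine approximation.

Section 2 gives the algorithm. Section 3 constructs the hard functions, and Section 4 proves the lower bound. The two longest proofs are in the Appendix.

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. The letter $C$ denotes absolute constants that may change from line to line.

## 2 RETROSPECTIVE APPROXIMATION BELOW THE THRESHOLD

In this section $d\ge2$, $\varepsilon\le10^{-5}/\ln d$, and $g\in\mathcal G(\varepsilon)$. Let $\ell=2^k$ be the smallest power of two with $\ell\ge10^4d$. Then $k\le23\ln d$.

### 2.1 Linear Approximation Across Scales

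Write $\Delta_tg(z,p)=[g(z+tp)-g(z)]/t$. The following lemmas are variants of estimates of John (1961) and Kalton (2003). We prove the forms that we need.

**Lemma 1** *For all $z$, $p$ and $t>0$, $\ |\Delta_{2t}g(z,p)-\Delta_tg(z,p)|\le5\varepsilon|p|$.*

**Proof:** The difference equals $[g(z+2tp)-2g(z+tp)+g(z)]/(2t)$. After translation and scaling, it suffices to show that $v=g(p)+g(-p)$ has norm at most $10\varepsilon$ when $g(0)=0$ and $|p|=1$.

For a unit vector $w$, let $x=g^{-1}(w)$, so that $|x|\le1.02$. We have

$$2\langle w,v\rangle=2|w|^2+|g(p)|^2+|g(-p)|^2-|w-g(p)|^2-|w-g(-p)|^2 .$$

With $x,p,-p$ in place of $w,g(p),g(-p)$, the right side is zero, and the absolute values of its terms sum to $4|x|^2+4\le8.2$. By (1), each term changes by a relative amount of at most $2.01\varepsilon$. Hence $2\langle w,v\rangle\le17\varepsilon$. ∎

**Lemma 2** *For every $z$ and $r>0$ there is a matrix $Q$ with $\|Q\|\le1.01$ such that*

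$$|\Delta_tg(z,p)-Qp|\le r/100\qquad\text{for }t\in\{1,\ell\}\text{ and }|p|\le2r .$$

**Proof:** Let $\bar g(x)=\mathrm E\,g(x+rZ)$, where $Z$ is standard normal, and let $Q=\bar g'(z)$. Then $|\bar g-g|\le1.01r\sqrt d$. Gaussian integration by parts gives $|\partial_p^2\bar g|\le1.01|p|^2/r$. Therefore

$$|\Delta_{1/\ell}\bar g(z,p)-Qp|+|\Delta_\ell\bar g(z,p)-\Delta_\ell g(z,p)|\le5r\sqrt d/\ell .$$

Lemma 1 holds for $\bar g$ by averaging. Apply it $2k$ times to pass from $\Delta_{1/\ell}\bar g$ to $\Delta_\ell\bar g$, and $k$ times to pass from $\Delta_\ell g$ to $\Delta_1g$. The total error is at most $30k\varepsilon r+5r\sqrt d/\ell\le r/100$. ∎

### 2.2 The Algorithm

Let $\bar y_m(x)$ denote the average of $m$ new independent observations at $x$.

**Inputs:** a precision $\eta\in(0,1/2]$, a failure probability $\alpha\in(0,1)$, and the bound $\sigma$.

**Step 0.** Set $J=\lceil\log_2(1/\eta)\rceil$, $i=0$ and $z=0$.

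**Step 1.** Set $r=2^{-i}$ and $m_i=1+\lfloor 2\cdot10^4\sigma^22^{J+i}/\alpha\rfloor$. Compute $\hat y=\bar y_{m_i}(z)$ and $b=\gamma-\hat y$. Set the $d\times d$ matrix $B$ to zero.

**Step 2.** If every singular value of $B$ is at least $0.6$, set $p=B^{-1}b$. Otherwise choose $p$ with $|p|=r$ and $|Bp|<0.6r$.

**Step 3.** Make a *probe*: compute $v=[\bar y_{\lceil m_i/d\rceil}(z+\ell p)-\hat y]/\ell$ and $\zeta=v-Bp$. If $|\zeta|>r/4$ and this iteration has made fewer than $100d$ probes, replace $B$ by $B+\zeta p^{\mathsf T}/(4r^2)$ and return to Step 2.

**Step 4.** Replace $z$ by $z+p$ and $i$ by $i+1$. Return $z$ if $i=J$. Otherwise go to Step 1.

**Theorem 1** *Let $d\ge2$ and $\varepsilon\le10^{-5}/\ln d$. On every well-conditioned SRFP, the algorithm returns a point within $\eta$ of $x^*$ with probability at least $1-\alpha$. The number of observations is at most*

$$C\left(d\ln\frac1\eta+\frac{\sigma^2}{\alpha\eta^2}\right).$$

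**Proof:** Call an iteration *accurate* if $|\hat y-g(z)|\le r/100$ and every sample average taken in Step 3 is within $\ell r/100$ of its mean. We show that an accurate iteration starting with $|z-x^*|\le r$ ends within $r/2$ of $x^*$.

In such an iteration $|b|\le1.02r$, so every trial step has $|p|\le2r$. With $Q$ from Lemma 2, every probe has $|v-Qp|\le0.03r$. Equivalently, $|(Q-B)p-\zeta|\le0.03r$.

If $|\zeta|>r/4$, the update decreases the squared Frobenius norm of $Q-B$ by

$$\frac{\langle\zeta,(Q-B)p\rangle}{2r^2}-\frac{|\zeta|^2|p|^2}{16r^4}\ \ge\ (0.44-0.25)\frac{|\zeta|^2}{r^2}\ >\ 0.011 .$$

That squared norm is initially at most $1.03d$. The iteration therefore ends with $|\zeta|\le r/4$.

The second choice in Step 2 gives $|v|\ge0.97r$ and hence $|\zeta|>r/4$. Thus the final step satisfies $Bp=b$, and

$$|g(z+p)-\gamma|\le|\Delta_1g(z,p)-Qp|+|Qp-v|+|\zeta|+|g(z)-\hat y|\le0.3r .$$

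By (1), $|z+p-x^*|\le r/2$.

By Chebyshev's inequality, applied conditionally on the past, iteration $i$ is inaccurate with probability at most

$$\frac{10^4\sigma^2}{m_ir^2}\left(1+\frac{100d^2}{\ell^2}\right)\le\alpha2^{i-J}.$$

These probabilities sum to less than $\alpha$. Iteration $i$ uses at most $101m_i+100d$ observations, and summing over $i<J$ gives the stated cost. ∎

### 2.3 Rationale

The increasing sample sizes, decreasing tolerances and warm starts come from RA. Unlike the original RA, the algorithm uses new random numbers at each point. Step 3 is a damped form of the secant update of Broyden (1965).

Each probe is $\ell$ times longer than the step that it tests. Lemma 2 shows that the longer probe still measures the correct linear map, and its length makes its noise negligible. This removes the dimension from the noise term.

For fixed $\alpha\le1/4$ and small $\eta$, order $\sigma^2/\eta^2$ observations are needed even for translations of the identity. In that case the task is to estimate a mean.

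## 3 HARD PROBLEMS ABOVE THE THRESHOLD

### 3.1 Rationale

On infinite sequences, the shift $(x_0,x_1,\dots)\mapsto(0,x_0,x_1,\dots)$ preserves distances, yet its first output is always zero. We imitate this shift on a very long list of hidden coordinates, called *ports*. An algorithm can discover only a few ports per evaluation. Three devices fit the ports into $\mathbb R^d$.

- A port is read through an oscillating random function whose value is small at points chosen without knowledge of it. Each port has one such function at every length scale, and it moves between scales according to how much it must hold. Each function serves a range of scales that is polynomial in $d$. A rotation spread over that range distorts distances by $O(1/\ln d)$.
- A binary tree lets the shift skip stretches of ports that hold little. Only polynomially many ports move at any point.
- A second shift, run backward, cancels the first exactly on the undiscovered ports.

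Chains of hidden random directions are due to Nemirovski (1994); see also Carmon et al. (2020). Slowly varying rotations appear in John (1961). The alternating tree order below is that of Sekanina (1960).

### 3.2 Features and Loads

Let $\Lambda$ be the largest integer with $\Lambda^{350}<d$. From now on $d$, and hence $\Lambda$, is sufficiently large. Set

$$n=\Lambda^{44},\quad M=2^{n+1}-1,\quad \Gamma=n\Lambda^6,\quad S=n\Gamma,\quad \delta=e^{-3S},$$

$$D=n^5\Lambda^{36},\quad \kappa=n^{-1/2}\Lambda^{-3},\quad H=n\Lambda^8,\quad \mu=1/(\Lambda H^2).$$

Because $SD=\Lambda^{350}$, we can reserve one coordinate $x_0$ and $S$ further disjoint *groups* of $D$ coordinates. For each *level* $s\in\mathbb Z$, let $x^{(s)}$ be the part of $x$ in group $s\bmod S$. Define

$$\rho=\sqrt{1+|x|^2},\qquad r_s=\sqrt n\,\Lambda^{s+4},\qquad h_s=\kappa(\Lambda^{s-1}+\delta\rho)=r_s/H+\kappa\delta\rho .$$

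The hidden data $\beta=(\beta_1,\dots,\beta_M)$ are independent and uniform on $[0,2\pi)^D$. A *label* $\tau$ is a multiset of one or two elements of $\{1,\dots,M\}$. Write $|\tau|$ for its size and $\beta_\tau=\sum_{j\in\tau}\beta_j$. Its *feature* at level $s$ is

$$u_{\tau,s}(x)=\frac{\sqrt2\,r_s}{D}\sum_{l=1}^D\big[\cos(|\tau|z_l+\beta_{\tau,l})-\cos\beta_{\tau,l}\big],\qquad z=\frac{\sqrt D\,x^{(s)}}{r_s}. \tag{2}$$

We write $u_{j,s}$ when $\tau=\{j\}$. The labels of size two detect points where the gradients of the $u_{j,s}$ are not nearly orthonormal.

Let $\zeta_\tau=D^{-1/2}(e^{\mathrm i\beta_{\tau,l}})_l\in\mathbb C^D$, including the empty multiset with $\beta_\emptyset=0$. Call $\beta$ *good* if

$$|\langle\zeta_\tau,\zeta_{\tau'}\rangle|\le\mu\qquad\text{whenever }\tau\ne\tau'.$$

Each of these inner products averages $D$ independent uniform points on the unit circle. Since $D\mu^2=n\Lambda^2$, Hoeffding's inequality shows that $\beta$ is good with probability at least $1-2^{4n+6}e^{-n\Lambda^2/4}\ge1/2$.

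Define nonnegative *loads* by $f_0=\rho$, $f_{M+1}=\delta\rho$, and

$$f_j^2=\sum_{s\in\mathbb Z}\ \sum_{\max\tau=j}\big(|u_{\tau,s}|-h_s\big)_+^2,\qquad1\le j\le M .$$

For $0\le j\le M+1$, define positive numbers $e_j$ and $A_j$ by

$$e_j^2=\sum_{i=0}^j2^{-(j-i)}f_i^2,\qquad A_j^2=\sum_{i=j}^{M+1}e_i^2. \tag{3}$$

A feature is *active* if $|u_{\tau,s}|\ge h_s$. Since $|u_{\tau,s}|\le3\min(r_s,|x|)$, active features occur only in the *window*

$$\delta\rho/n^2\le\Lambda^s\le n^2\rho. \tag{4}$$

The window contains at most $S$ levels, so its levels use different groups. The sums defining the loads are locally finite, and $e_j$ and $A_j$ are $C^1$ functions of $x$.

Let $\psi(t)=\sin^2(\pi t/2)$ on $[0,1]$, with $\psi=0$ to the left and $\psi=1$ to the right. Put

$$q_{js}=\cos\!\Big(\tfrac\pi2\,\psi\big(|\log_\Lambda A_j-s|\big)\Big).$$

Port $j$ *uses* level $s$ if $\Lambda^{s-1}<A_j<\Lambda^{s+1}$. It uses at most two levels. At all other levels, $q_{js}$ and its derivative vanish. Also $\sum_sq_{js}^2=1$.

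The *content* and *direction* of port $j\in\{1,\dots,M\}$ are

$$Y_j=\sum_sq_{js}u_{j,s},\qquad \nu_j=\sum_sq_{js}\nabla u_{j,s}.$$

For port $0$, let $Y_0=x_0$ and let $\nu_0$ be the unit vector of that coordinate.

### 3.3 The Shift

Identify $1,\dots,M$ with the vertices of a complete binary tree of height $n$, whose leaves have height zero. A vertex of even height is *early* and precedes its descendants. A vertex of odd height is *late* and follows them. Left subtrees precede right subtrees.

The subtree at $v$ is then an interval $I_v=[v^-,v^+]$. Define its *share* $\varphi_v>0$ by

$$\varphi_v^2=\frac{\sum_{i\in I_v}e_i^2}{A_{v^-}^2}=1-\frac{A_{v^++1}^2}{A_{v^-}^2}. \tag{5}$$

The share of a vertex is at most that of its parent.

Let $\hat v$ be the ancestor ten generations above $v$, and let $\operatorname{ht}(v)$ be the height of $v$. Set

$$\theta_v=\psi\big(\log_\Lambda(4\Lambda\varphi_{\hat v})\big),\qquad \lambda_v=\frac1\Gamma\ln\frac{A_v}{\delta\rho},\qquad \chi_v=\psi\big(\lambda_v-2\operatorname{ht}(v)-1\big).$$

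If $\hat v$ does not exist, set $\theta_v=1$.

Let $O_v(a)$ be the rotation of $\mathbb R^{\{0,\dots,M\}}$ through the angle $\pi a/2$ in the plane of coordinates $0$ and $v$. If $v$ has left child $v'$ and right child $v''$, define

$$T_v=\begin{cases}O_v(\theta_v-1)\;T_{v''}T_{v'}\;O_v(1-\theta_v\chi_v)&\text{if $v$ is early},\\[2pt] O_v(\theta_v\chi_v-1)\;T_{v''}T_{v'}\;O_v(1-\theta_v)&\text{if $v$ is late}.\end{cases} \tag{6}$$

For a leaf, omit the two middle factors.

Let $\tilde U$ be this matrix at the root. Let $U$ be the same matrix with every $\chi_v$ replaced by zero. Both are orthogonal and depend on $x$. The hard function is

$$g(x)=x+\sum_{j=0}^Mw_j\nu_j,\qquad w=(V-I)Y,\qquad V=\tilde U^{-1}U. \tag{7}$$

It is $C^1$, and $g(0)=0$.

## 4 COMPLEXITY ABOVE THE THRESHOLD

The lower bound rests on two lemmas, both proved in the Appendix. The first says that $g$ is well conditioned everywhere.

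**Lemma 3** *There is an absolute constant $C_0$ with the following property. If $d$ is sufficiently large and $\beta$ is good, then $g\in\mathcal G(\varepsilon_0)$ for $\varepsilon_0=C_0/\ln d$.*

The second says that an evaluation reveals few ports. Let $W=9S$. Call $x$ *$k$-quiet* if no feature with $\max\tau>k$ is active at $x$.

Let $g^{[k]}$ be defined by the formulas of Section 3 with two changes. Set $f_j=0$ for $k<j\le M$, and set $Y_j=0$ and $\nu_j=0$ for $j\ge k+W$. This function depends only on $\beta_1,\dots,\beta_{k+W}$.

**Lemma 4** *Suppose that $d$ is sufficiently large, $\beta$ is good, $k+W\le M$, and $x$ is $k$-quiet. Then $g=g^{[k]}$ near $x$, and $|\langle g(x),\nu_0\rangle|\le Ce^{-n}\rho(x)$.*

**Theorem 2** *Let $d$ be sufficiently large and $C_0/\ln d\le\varepsilon<1$. Consider any randomized algorithm that receives the exact value and Jacobian of $g$ at no more than $2^{d^{1/8}}$ adaptively chosen points of $\mathbb R^d$ and then returns a point $X$. There are a $C^1$ function $g\in\mathcal G(\varepsilon)$ and a target $\gamma$, with $|x^*|\le1$, such that*

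$$\mathrm P\{|X-x^*|\le0.99\}\le\exp(-d^{1/4}).$$

**Proof:** Use the function (7) and the target $\gamma=(1-\varepsilon_0)\nu_0$. For good $\beta$, Lemma 3 gives $|x^*|\le1$. We may assume that the algorithm makes exactly $N=\lfloor2^{d^{1/8}}\rfloor$ evaluations. Since $d\le(\Lambda+1)^{350}$, we have $d^{1/8}\le n/2$, and so $(N+1)W\le M$.

Fix the algorithm's random numbers. Consider a modified run in which the $i$th point $X_i$ is answered using $g^{[(i-1)W]}$. Let $X_{N+1}$ be the output of this run. By induction, $X_i$ depends only on $\beta_1,\dots,\beta_{(i-1)W}$.

Condition on those vectors. If $\max\tau>(i-1)W$, the coordinates of $\beta_\tau$ remain independent and uniform modulo $2\pi$. Hoeffding's inequality applied to (2) gives

$$\mathrm P\{|u_{\tau,s}(X_i)|\ge r_s/H\}\le2\exp\!\big(-D/(16H^2)\big)=2\exp(-n^3\Lambda^{20}/16).$$

There are at most $(M+1)^2$ labels, $S$ levels in the window, and $N+1$ points. Except with probability $e^{-n^2}$, therefore, every $X_i$ is $(i-1)W$-quiet.

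Suppose that this happens and that $\beta$ is good. By Lemma 4, the modified run coincides with the true run, and the output satisfies $|\langle g(X),\nu_0\rangle|\le Ce^{-n}\rho(X)$. If $|X|>2$, then $|X-x^*|>1$. Otherwise,

$$|X-x^*|\ge\frac{|g(X)-\gamma|}{1+\varepsilon_0}\ge\frac{1-\varepsilon_0-Ce^{-n}}{1+\varepsilon_0}>0.99 .$$

Now average over the algorithm's random numbers. Conditionally on $\beta$ being good, the success probability is at most $2e^{-n^2}\le\exp(-d^{1/4})$. The same bound therefore holds for some fixed good $\beta$. ∎

An exact procedure is a valid simulation for every $\sigma$. An algorithm can also add to exact values any noise whose law does not involve $\beta$. Theorem 2 therefore applies to stochastic approximation and to RA with any black-box sample-path solver, with or without common random numbers.

## 5 CONCLUSIONS

For the class $\mathcal G(\varepsilon)$, black-box root finding has a threshold at $\varepsilon$ of order $1/\ln d$. Below it, the cost is at most linear in $d$ plus a sampling term that does not depend on $d$. Above it, a fixed improvement in the error requires more than $2^{d^{1/8}}$ evaluations in the worst case, even without noise. A polynomial guarantee for multidimensional RA thus needs more than a unique root and a fixed bound on the condition number greater than one.

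The lower bound is asymptotic, and its proof requires very large $d$. It assumes no quantitative bound on the continuity of the Jacobian.

Three questions remain: (1) whether the threshold has a sharp constant; (2) what the best exponent is in place of $1/8$; and (3) how the threshold moves when the Jacobian has a prescribed modulus of continuity. For exact observations and $\varepsilon\le1/2$, the exponent in (2) is at most one, because searching a $1/6$-net of the unit ball halves the error with at most $13^d$ evaluations.

## REFERENCES

Broyden, C. G. (1965). A Class of Methods for Solving Nonlinear Simultaneous Equations. *Mathematics of Computation* **19**, 577–593.

Carmon, Y., J. C. Duchi, O. Hinder, and A. Sidford (2020). Lower Bounds for Finding Stationary Points I. *Mathematical Programming* **184**, 71–120.

Chen, H. and B. W. Schmeiser (2001). Stochastic Root Finding via Retrospective Approximation. *IIE Transactions* **33**, 259–275.

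Chen, L. and L. Luo (2024). Near-Optimal Algorithms for Making the Gradient Small in Stochastic Minimax Optimization. *Journal of Machine Learning Research* **25**(387), 1–44.

Chen, X. and S.-H. Teng (2007). Paths Beyond Local Search: A Nearly Tight Bound for Randomized Fixed-Point Computation. arXiv:cs/0702088.

Hirsch, M. D., C. H. Papadimitriou, and S. A. Vavasis (1989). Exponential Lower Bounds for Finding Brouwer Fixed Points. *Journal of Complexity* **5**, 379–416.

John, F. (1961). Rotation and Strain. *Communications on Pure and Applied Mathematics* **14**, 391–413.

Kalton, N. J. (2003). A Remark on Quasi-Isometries. *Proceedings of the American Mathematical Society* **131**, 1225–1231.

Matoušková, E. (2002). Almost Isometries of Balls. *Journal of Functional Analysis* **190**, 507–525.

Nemirovski, A. (1994). On Parallel Complexity of Nonsmooth Convex Optimization. *Journal of Complexity* **10**, 451–463.

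Ortega, J. M. and W. C. Rheinboldt (1970). *Iterative Solution of Nonlinear Equations in Several Variables*, New York, NY: Academic Press.

Pasupathy, R. (2010). On Choosing Parameters in Retrospective-Approximation Algorithms for Stochastic Root Finding and Simulation Optimization. *Operations Research* **58**, 889–901.

Pasupathy, R. and B. W. Schmeiser (2009). Retrospective-Approximation Algorithms for the Multidimensional Stochastic Root-Finding Problem. *ACM Transactions on Modeling and Computer Simulation* **19**(2), Article 5.

Sekanina, M. (1960). On an Ordering of the Set of Vertices of a Connected Graph. *Publications of the Faculty of Science, University of Brno* **412**, 137–142.

Su, H., L. Zhang, and J. Zhao (2026). First-Order Optimization under Uniform Nondegeneracy: Geometry, Computation, and Information. arXiv:2609.06946.

Yoon, T. and N. Loizou (2026). Dual-Anchor Acceleration Is Near-Optimal for Stochastic Monotone Root-Finding. arXiv:2609.36033.

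Yudin, N. and A. Gasnikov (2026). Optimal Gauss-Newton Methods: Lower Complexity Bounds and Matching Algorithms for Nonlinear Systems. arXiv:2612.00355.

## Appendix: Proofs of Lemmas 3 and 4

Fix a good $\beta$, a point $x$, and a unit vector $\xi$. A dot denotes the derivative at $x$ in the direction $\xi$. We establish five groups of facts and then prove the lemmas.

### A.1 The Loads Are Lipschitz

Fix a level $s$ and a label size, and suppose that $k$ of the corresponding features are active. The Gram matrix of their vectors $\zeta_\tau$ has norm at most $1+k\mu$.

By (2), $u_{\tau,s}=\sqrt2\,r_s\operatorname{Re}\langle\zeta_\tau,E\rangle$ for a common vector $E$ with $|E|\le2$. Hence $k/(2H^2)\le4(1+k\mu)$. Since $\mu H^2=1/\Lambda\le1/16$, it follows that $k\le16H^2$ and $k\mu\le1$.

Similarly, $\dot u_{\tau,s}=\sqrt2\,|\tau|\operatorname{Re}\langle\zeta_\tau,E'\rangle$ with $|E'|=|\xi^{(s)}|$. These $k$ features therefore satisfy $\sum\dot u_{\tau,s}^2\le16|\xi^{(s)}|^2$. Levels in the window use different groups, so the sum over all active features is at most $32$. There are at most $32H^2S\le\delta^{-2}$ active features, and $|\dot h_s|\le\delta$.

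Let $F_a$ run over $\rho$, $\delta\rho$, and the positive excesses $|u_{\tau,s}|-h_s$. Let $i(a)$ be the index of the load containing $F_a$. We have shown that $\sum_a\dot F_a^2\le C$. By (3) and the Cauchy–Schwarz inequality,

$$\dot e_j^2\le\sum_{i(a)\le j}2^{-(j-i(a))}\dot F_a^2,\qquad\text{so}\qquad\sum_j\dot e_j^2\le C. \tag{8}$$

This holds at every point, and $A_0\le2$ at the origin. Also $e_j^2\le2e_{j+1}^2$. Consequently

$$\delta\rho\le A_{M+1}\le\dots\le A_0\le C\rho,\qquad A_j\le\sqrt3\,A_{j+1}. \tag{9}$$

In particular, every level used by a port lies in the window (4).

### A.2 Two Averaging Inequalities

For an interval $I$ of indices, define

$$\operatorname{av}(I)=\frac{\sum_{i\in I}e_i|\dot e_i|}{\sum_{i\in I}e_i^2},\qquad b_j=A_j\operatorname{av}([j,M+1]).$$

Then $|\dot A_j|\le b_j$.

*Class* $c$ is the interval of indices with $2^{c-1}<A_j\le2^c$. By (9), at most $CS$ classes are nonempty. Let $b(c)$ be the largest $b_j$ in class $c$, or zero if the class is empty. Let $t_c$ be the norm of $\dot e$ on that class.

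The norm of $e$ on class $c$ is at most $2^c$. Hence $b(c)\le2\sum_{c'\le c}2^{c'-c}t_{c'}$. Young's convolution inequality and (8) give

$$\sum_cb(c)^2\le C. \tag{10}$$

Let $\Phi_i$ be the largest value of $\operatorname{av}(I)$ over the tails $[j,M+1]$ and the subtrees $I_v$ that contain $i$. Then

$$\sum_ie_i^2\Phi_i^2\le C. \tag{11}$$

This is Doob's maximal inequality. To verify it, treat the two families of intervals separately. Within either family, any two intervals are nested or disjoint. The set $\{\Phi>t\}$ is thus a disjoint union of intervals with average above $t$, and

$$t\sum_{\Phi_i>t}e_i^2\le\sum_{\Phi_i>t}e_i|\dot e_i|.$$

Integrating over $t$ and applying the Cauchy–Schwarz inequality gives $\sum e_i^2\Phi_i^2\le4\sum\dot e_i^2$ for that family.

### A.3 Few Ports Move

Let $P$ consist of $0$ and the vertices $v$ for which $\hat v$ does not exist or $\varphi_{\hat v}\ge1/(4\Lambda)$ at $x$. This set contains the parent of each of its nonroot vertices. If $v\notin P$, then $\theta_v=0$ near $x$. We claim that

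$$\text{each class contains at most $C\Lambda^2$ vertices of $P$ of each height.} \tag{12}$$

For a fixed height, the distinct intervals $I_{\hat v}$ are disjoint. Of those that meet the class, all but two lie inside it together with their next index. By (5), $A^2$ falls across each relevant interval to at most $1-1/(16\Lambda^2)$ times its value. Within a class, $A^2$ varies by less than a factor of four. There are therefore at most $C\Lambda^2$ such intervals, and each accounts for $2^{10}$ vertices. Fewer than $2^{10}$ vertices have no $\hat v$. This proves (12).

Let $a_j$ be the norm of $(u_{j,s})_s$ over the levels used by port $j$, and let $a_0=|x_0|$. At a used level, $h_s\le2\kappa A_j$. Thus

$$|Y_j|\le a_j\le e_j+3\kappa A_j. \tag{13}$$

Summing over classes, with (12) and $\kappa^2n\Lambda^2\le1$, gives

$$\sum_{j\in P,\ A_j\le t}a_j^2\le Ct^2\qquad\text{for every }t>0. \tag{14}$$

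### A.4 The Local Form of the Shift

Call $v$ *steep* if $\varphi_v\ge1/2$ at $x$. Ancestors of steep vertices are steep. Partition $\{1,\dots,M\}$ into intervals called *segments*. Each steep vertex is a segment by itself. Each maximal subtree without steep vertices is a *flat* segment. Number the segments $1,\dots,K$ in order, and let segment $0$ be $\{0\}$.

The following statements hold throughout a neighborhood of $x$, with the segments and $P$ held fixed.

**Factorization.** On a flat segment, $A_j$ varies by at most a factor of two, by (5). At steep vertices and at the top vertices of flat segments, $\theta_v=1$. Expanding (6) at the steep vertices gives

$$\tilde U=\tilde U_K\cdots\tilde U_1,\qquad U=U_K\cdots U_1. \tag{15}$$

Factor $m$ acts only on coordinate $0$ and segment $m$. For a steep vertex $v$, $\tilde U_m=O_v(\pm(1-\chi_v))$. For a flat segment with top vertex $v$, $\tilde U_m=T_v$. The factor $U_m$ is obtained by setting $\chi=0$.

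If $\chi=1$ throughout a subtree, induction in (6) shows that its matrix is the identity.

**Four layers.** Let $v$ belong to a flat segment. If $\chi_v>0$, every proper descendant $j$ has

$$\lambda_j>2\operatorname{ht}(v)\ge2\operatorname{ht}(j)+2,$$

and so $\chi_j=1$. Thus either $\chi_v=0$ or $T_{v''}T_{v'}=I$. In both cases, with $T^\sharp=O_v(-1)T_{v''}T_{v'}O_v(1)$,

$$T_v=O_v\big(\theta_v(1-\chi_v)\big)\,T^\sharp\ \ \text{(early)},\qquad T_v=T^\sharp\,O_v\big(-\theta_v(1-\chi_v)\big)\ \ \text{(late)}.$$

Up to a sign, the conjugation defining $T^\sharp$ substitutes coordinate $v$ for coordinate $0$.

By induction, the factor of a flat segment is a product of one rotation for each of its vertices $v$. That rotation has angle $\pm\frac\pi2\theta_v(1-\chi_v)$ and acts on $v$ and its parent. Here coordinate $0$ serves as the parent of the top vertex.

When two of these rotations share a coordinate, a late vertex acts before an early vertex, and a left sibling acts before its right sibling. All other pairs commute. The product can therefore be arranged in four *layers*: late left, late right, early left, and early right. (Count the root as left.) Rotations within a layer act on disjoint pairs. The same description holds for $U_m$, with $\chi=0$.

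No nontrivial rotation touches a coordinate outside $P$. From now on we restrict all port vectors and matrices to $P$.

**Sizes of the entries.** The $(0,0)$ entry of each $U_m$ is zero, because the only rotation in it that touches coordinate $0$ is a quarter turn. Hence $UY$ on segment $m$ depends only on $Y$ on segments $m-1$ and $m$. Likewise, $(UY)_0$ depends only on segment $K$.

Let $j$ lie in segment $m\ge1$, and let $J_m$ be the union of segments $0,m,m+1,\dots,K$. By (9), every index $i$ in segments $m-1,\dots,K$ has $A_i\le7A_j$. By (14), the norm of $UY$ on $J_m$ is at most $CA_j$. The factors $\tilde U_K^{-1},\dots,\tilde U_m^{-1}$ act orthogonally within $J_m$. We obtain:

$$\text{while }\tilde U_K^{-1},\dots,\tilde U_m^{-1}\text{ are applied to }UY,\text{ the norm on }J_m\text{ stays at most }CA_j. \tag{16}$$

The remaining factors leave segments $m,\dots,K$ unchanged. Take $j$ to be the first index with $A_j\le t$. Then (14) and (16) give

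$$\sum_{i\in P,\ A_i\le t}w_i^2\le Ct^2. \tag{17}$$

If that first index is $0$, then (17) follows from (14) and $|VY|=|Y|$.

### A.5 The Shift Varies Slowly

We prove that

$$|\dot VY|\le C/\ln\Lambda. \tag{18}$$

Write $Z=\tilde U^{-1}$ as the product of rotations found in A.4. Split $\dot Z=\dot Z_\theta+\dot Z_\chi$ according to which parameter is differentiated. Then

$$|\dot VY|\le|\dot UY|+|\dot Z_\theta UY|+|\dot Z_\chi UY| .$$

**The $\theta$ terms.** If $\dot\theta_v\ne0$, then $v\in P$ and $\hat v$ is not steep. Thus $v$ lies at least ten generations below the top of a flat segment.

Each layer moves information across at most one tree edge. The term of $\dot U_m$ that comes from $v$ therefore involves only rows and columns within tree distance four of $v$. In particular, it does not involve coordinate $0$. The other factors in (15) are the identity on segment $m$, so $\dot U=\sum_m\dot U_m$. The same argument applies to $\dot Z_\theta$.

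Entries of $UY$ within distance four of $v$ depend only on entries of $Y$ within distance eight of $v$. Because rotations in a layer act on disjoint pairs,

$$|\dot UY|^2+|\dot Z_\theta UY|^2\le C\sum_v\dot\theta_v^2\sum_{\operatorname{dist}(i,v)\le8}Y_i^2. \tag{19}$$

Fix such $v$ and $i$, and let $j=\hat v^-$. Then $i\in I_{\hat v}\subset[j,M+1]$, and

$$|\dot\theta_v|\le\frac C{\ln\Lambda}\Big(\operatorname{av}(I_{\hat v})+\operatorname{av}([j,M+1])\Big).$$

Both averages are at most $\Phi_i$. Since $\varphi_{\hat v}\ge1/(4\Lambda)$, both are also at most $16\Lambda^2b_j/A_j$. Using (13) and $A_i\le A_j$, we get

$$|\dot\theta_vY_i|\le\frac C{\ln\Lambda}\big(e_i\Phi_i+\kappa\Lambda^2b_j\big).$$

Each $i$ occurs a bounded number of times in (19). The index $j$ is in the class of $v$ or an adjacent class. By (10)–(12), the right side of (19) is at most

$$\frac{C}{(\ln\Lambda)^2}\big(1+\kappa^2\Lambda^4\cdot n\Lambda^2\big)\le\frac C{(\ln\Lambda)^2}.$$

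**The $\chi$ term.** We have $|\dot\chi_v|\le C\Gamma^{-1}(b_v/A_v+1/\rho)$. By (16), the two entries on which the rotation of $v$ acts have norm at most $CA_v$. That rotation therefore contributes at most $C\Gamma^{-1}(b_v+A_v/\rho)$.

The contribution is zero unless $v\in P$ and $2\operatorname{ht}(v)+1<\lambda_v<2\operatorname{ht}(v)+2$. Within a class, $\lambda_v$ varies by less than one, so only one height contributes. By (9), (10) and (12),

$$|\dot Z_\chi UY|\le\frac{C\Lambda^2}\Gamma\sum_c\Big(b(c)+\frac{2^c}\rho\Big)\le\frac{C\Lambda^2\sqrt S}{\Gamma}=\frac C\Lambda ,$$

where the sum is over nonempty classes. This proves (18).

### A.6 Proof of Lemma 3

Let $P_s$ be the set of nonzero ports in $P$ that use level $s$. By (12), $|P_s|\le Cn\Lambda^2\ln\Lambda\le n\Lambda^3$. For $j,k\in P_s$, differentiation of (2) gives

$$\langle\nabla u_{j,s},\nabla u_{k,s}\rangle=\operatorname{Re}\langle\zeta_{\{j\}},\zeta_{\{k\}}\rangle-\operatorname{Re}\langle\zeta_{\{j,k\}},\zeta_\emptyset\rangle-\frac{u_{\{j,k\},s}}{\sqrt2\,r_s}.$$

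Split each feature in the last term into a part of size at most $h_s\le2\kappa\Lambda^{s+1}$ and its excess. The squared excesses sum to at most $\sum_{j\in P_s}f_j^2\le\Lambda^{2s+2}$. This Gram matrix therefore differs from the identity, in operator norm, by at most

$$|P_s|\Big(2\mu+\frac{h_s}{r_s}\Big)+\frac{\Lambda^{s+1}}{r_s}\le C\Lambda^{-3}.$$

Gradients at different used levels lie in different groups, and all are orthogonal to $\nu_0$. Let $G$ be the matrix with columns $\nu_j$, $j\in P$. Since $\sum_sq_{js}^2=1$, we have $\|G^{\mathsf T}G-I\|\le C\Lambda^{-3}$. Thus $G$ is within $C\Lambda^{-3}$ of a matrix $G_0$ with orthonormal columns.

Differentiating (7) yields

$$g'(x)\xi=\big[I+G(V-I)G^{\mathsf T}\big]\xi+G\dot VY+G(V-I)(\dot Y-G^{\mathsf T}\xi)+\dot Gw. \tag{20}$$

The matrix in brackets is within $C\Lambda^{-3}$ of the orthogonal matrix $(I-G_0G_0^{\mathsf T})+G_0VG_0^{\mathsf T}$. The second term is bounded by (18).

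For the third term, entry $0$ of $\dot Y-G^{\mathsf T}\xi$ is zero, and entry $j\ge1$ is $\sum_s\dot q_{js}u_{j,s}$. Also $|\dot q_{js}|\le Cb_j/(A_j\ln\Lambda)$. Summing class by class with (10), (14) and (17) gives

$$\sum_{j\in P}(a_j^2+w_j^2)\frac{b_j^2}{A_j^2}\le C\sum_cb(c)^2\le C. \tag{21}$$

The third term therefore has norm at most $C/\ln\Lambda$.

The last term is

$$\dot Gw=\sum_s\sum_{j\in P_s}w_j\dot q_{js}\nabla u_{j,s}+\sum_s\sum_{j\in P_s}w_jq_{js}(\nabla^2u_{j,s})\xi .$$

The first sum has norm at most $C/\ln\Lambda$, by (21) and the Gram estimate. In the second sum, different levels act on different groups, and $\|\nabla^2u_{j,s}\|\le\sqrt2/r_s$. By (17), its norm is at most

$$\max_s\frac{C\,|P_s|^{1/2}\Lambda^{s+1}}{r_s}\le C\Lambda^{-3/2}.$$

Hence $g'(x)$ is within $C/\ln\Lambda$ of an orthogonal matrix at every $x$. Because $\ln d\le351\ln\Lambda$, its singular values lie in $[1-\varepsilon_0,1+\varepsilon_0]$ for a suitable $C_0$.

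Hadamard's theorem states that a $C^1$ map of $\mathbb R^d$ to itself whose Jacobian has a uniformly bounded inverse is a diffeomorphism (Ortega and Rheinboldt 1970, Theorem 5.3.10). The mean-value inequality, applied to $g$ and to $g^{-1}$, now gives (1) with $\varepsilon=\varepsilon_0$. ∎

### A.7 Proof of Lemma 4

At a $k$-quiet point, $f_j=0$ for $k<j\le M$. For $j\ge k+W$, equations (3) and (9) give

$$A_j^2\le2^{1-W}e_k^2+\delta^2\rho^2\le4\delta^2\rho^2,$$

because $W=9S$ and $2^9>e^6$.

Every segment containing such an index has $A_i\le4\delta\rho$ throughout. On that segment $\lambda_i<1$ and $\chi_i=0$, so $\tilde U_m=U_m$. These are the last segments, and their factors cancel in

$$V=\tilde U_1^{-1}\cdots\tilde U_K^{-1}\,U_K\cdots U_1 .$$

Thus $V-I$ has zero rows and columns at all indices $j\ge k+W$, and $g(x)=g^{[k]}(x)$. The set of $k$-quiet points is open, because locally only finitely many features can be active. The equality therefore holds near $x$.

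By (7), $\langle g(x),\nu_0\rangle=(VY)_0$. Let $m$ be the first segment containing a vertex $j$ with $\chi_j<1$. Such a segment exists because $\chi_M=0$. All earlier factors $\tilde U_1,\dots,\tilde U_{m-1}$ equal the identity, so (16) gives $|(VY)_0|\le CA_j$.

Finally, $\chi_j<1$ implies $\lambda_j<2n+2$. Hence

$$A_j<\delta\rho\,e^{(2n+2)\Gamma}=\rho\,e^{-(n-2)\Gamma}\le e^{-n}\rho .\qquad ∎$$
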